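# Real-Time Lempel-Ziv Prediction in Compressed Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a string of length $n$ with $z$ LZ77 phrases, the predictors of Kosoy and of Avnery make at most $z(\log_2 n+1)$ mistakes. For general alphabets, the fastest of them takes $O(\log z+\log\log n)$ time per symbol. Constant time was known only for constant alphabets with $z=\operatorname{polylog}(n)$. We give a deterministic predictor that takes constant worst-case time per symbol for every $z$ and every alphabet, known in advance or not. Like Avnery's, it uses $O(z\log z\log^2 n)$ bits. On alphabets of polylogarithmic size it makes at most $z(\log_2 n+1+o(1))$ mistakes. On larger alphabets this bound grows by a factor $1+\varepsilon$, for any fixed $\varepsilon>0$. No deterministic predictor has a leading constant below $1$.

**Keywords:** online learning, sequence prediction, mistake bounds, real-time algorithms, Lempel-Ziv factorization, Burrows-Wheeler transform

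## 1 Introduction

An online predictor must guess each symbol of a string before seeing it. On repetitive data we would like it to err rarely, to store much less than the history, and to keep pace with the input. The strongest form of the last requirement is *real-time* operation, meaning constant worst-case time per symbol.

Kosoy (2026) measured repetitiveness by the number $z$ of LZ77 phrases. Her Lempel-Ziv Plurality predictor (LZP) holds a vote among the earlier occurrences of the current phrase, and errs at most $z(\log_2 n+1)$ times. Avnery (2026) implemented LZP, and a majority variant LZM, on a run-length encoded Burrows-Wheeler transform (RLBWT). LZM takes $O(\log z+\log\log n)$ time per symbol. Avnery asked for a data structure that would lower this to $O(1+\log z/\log\log n)$, which is constant only when $z=\operatorname{polylog}(n)$.

We obtain constant time for all $z$ and all alphabets, within the same space bound (Theorem 12 and Table 1). The price is $o(1)$ additional mistakes per phrase on polylogarithmic alphabets, and a factor $1+\varepsilon$ in general.

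The first ingredient is a rule that tolerates approximate counts. The *Lempel-Ziv Neighborhood* predictor (LZN) does not track the occurrences of the current phrase. It polls the BWT rows within two radii of the row of the history, and shrinks the radii when it errs. Approximation errors therefore accumulate only at mistakes.

The second is an RLBWT that supports this rule in constant time per symbol, apart from $O(z\log n)$ extra work over the whole input. The main obstacle is locating a symbol that has no occurrence near the current row. We pay for these searches with a combinatorial bound (Lemma 3): almost every one of them goes with a large drop in the distance between a row and its LZ77 source, measured in the order of the *final* BWT.

The third is that a predictor may fall behind. While it catches up it guesses arbitrarily, so the extra work becomes a small number of extra mistakes.

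**Table 1.** Worst-case bounds for an input with $\sigma$ distinct symbols. The first three rows are as reported by Avnery (2026); the first counts only persistent space.

| Predictor | Time per symbol | Mistakes per phrase | Space (bits) | Alphabet |
|---|---|---|---|---|
| LZP (Kosoy) | $O(z\log^7 n)$ | $\log_2 n+1$ | $O(z\log n)$ | fixed, constant |
| LZM (Avnery) | $O(\log z+\log\log n)$ | $\log_2 n+1$ | $O(z\log z\log^2 n)$ | dynamic |
| LZP (Avnery) | $O(\sigma(1+\frac{\log z}{\log\log n}))$ | $\log_2 n+1$ | $O(\sigma z\log z\log^2 n)$ | fixed |
| **LZN** | $O(1)$ | $\log_2 n+1+o(1)$ | $O(z\log z\log^2 n)$ | dynamic, $\sigma\le\operatorname{polylog}(n)$ |
| **LZN** | $O(1/\varepsilon)$ | $(1+\varepsilon)\log_2 n+1+o(1)$ | $O(z\log z\log^2 n)$ | dynamic |

### 1.1 Related Work

The closest work is Avnery (2026), from which we take the use of the RLBWT of the reversed history and of cancellation summaries in a tree. Our mistake analysis adapts Kosoy's halving argument. Guessing from neighboring sorted contexts is an older idea in compression (Yokoo, 1997). Making an online algorithm real-time by letting it lag goes back to Galil (1981).

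Our linked lists of runs and their images are a form of the move structure of Nishimoto and Tabei (2021). Nishimoto, Kanda and Tabei (2022) use a dynamic version to build an RLBWT with $r$ runs in $O(n+r\log r)$ total time, and Brown et al. (2026) balance a static one in linear time. Kucherov and Nekrich (2026) maintain a text index in real time, with high probability and in $O(n)$ words. None of these works bounds prediction mistakes.

We also use packed B-tree nodes as in Navarro and Sadakane (2014), the wavelet matrix (Claude et al., 2015), and the summaries of Misra and Gries (1982), which are mergeable (Agarwal et al., 2013). Counting frequent symbols in ranges of doubling length is standard for range majority (Durocher et al., 2013). Munro and Nekrich (2015) use finger search to find the previous occurrence of a symbol.

## 2 Setting

This section fixes the model and states the prediction rule independently of its implementation. The proofs are in Appendix A.

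### 2.1 Notation and Model of Computation

The input is $x=x[0]\cdots x[n-1]$, with $n\ge2$, and $x[:t]$ is its prefix of length $t$. We write $|Y|_c$ for the number of occurrences of $c$ in a string $Y$. Logarithms are binary, and are taken to be at least $1$ inside $O(\cdot)$.

As in Avnery (2026), the machine is a word RAM with multiplication and word size $w=\Theta(\log n)$, say $w\ge\log n+4$. Any word may be a symbol, and $\sigma$ is the number of distinct symbols in $x$. As usual for fusion trees, $O(1)$ constants that depend only on $w$ are built in. We assume that $w$ exceeds a suitable constant. Otherwise $n$ is bounded, and LZP already takes constant time.

Fix a constant integer $\kappa\ge1$, on which hidden constants may depend. Let $k$ and $B$ be the least powers of two with
$$k\ge w^2,\qquad B\ge w^{\kappa+16},$$
and put $\eta=1/k$.

### 2.2 The Prediction Protocol

In round $t$ the predictor guesses $x[t]$, receives it, and updates its state. A wrong guess is a *mistake*. We call the work between receiving $x[t]$ and producing the next guess *step* $t$.

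**Lemma 1 (Backlog).** *Suppose that step $t$ of a predictor executes at most $T+X_t$ instructions, where $T$ is a constant, $X_t\ge0$ and $\sum_tX_t\le X$. For every integer $K\ge1$, it can be converted into a predictor with worst-case update time $O(K)$ and prediction time $O(1)$. The conversion does not depend on $X$, and adds at most $X/K$ mistakes and $O(1+X/K)$ words.*

### 2.3 Lempel-Ziv Factorization and the BWT

The LZ77 factorization cuts $x$ greedily into $z$ phrases. A *literal* phrase is the first occurrence of a symbol, so there are $\sigma$ of them. A *copied* phrase is the longest prefix of the remaining input that also occurs at an earlier starting position. For each copied phrase we fix an *offset* $d\ge1$ such that $x[t]=x[t-d]$ at all its positions $t$.

*Row* $j$ stands for the prefix $x[:j]$. We order the rows by comparing the reversed prefixes lexicographically, and denote this order by $\prec$. Row $0$ comes first, and
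$$i+1\prec j+1\iff x[i]<x[j],\ \text{ or }\ x[i]=x[j]\text{ and }i\prec j. \tag{1}$$
At time $t$, when $x[:t]$ has been read, the rows $0,\dots,t$ exist. Row $j<t$ has the *label* $x[j]$. Row $t$ has no label yet and is called the *cursor*. The labels, read in the order $\prec$, form the BWT $L_t$ of the reversed history with its sentinel removed.

Equation (1) gives the following *contraction property*. If rows $i$ and $j$ both have label $c$, then the rows strictly between $i+1$ and $j+1$ are exactly the rows $l+1$ such that $l$ has label $c$ and lies strictly between $i$ and $j$.

Let $r$ be the number of runs of $L_n$. Every $L_t$ is a subsequence of $L_n$, and so has at most $r$ runs.

**Lemma 2 (Runs; Kempa and Kociumaka, 2020, in the form given by Avnery, 2026).** *We have $r=O(z\log z\log n)$. In particular, $r=O(zw^2)$.*

The next lemma limits how many different labels the parts of a partition can contain.

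**Lemma 3 (Distinct labels).** *There are reals $s_0,\dots,s_{n-1}\ge0$ with $\sum_ts_t\le z\log n$ such that the following holds. For every partition of the rows at time $n$ into $M$ intervals and every $Q\ge1$, the number of pairs $(I,c)$ in which $c$ labels a row of the interval $I$ is at most*
$$\sigma+\bigl|\{t: s_t>\log Q\}\bigr|+8(M-1)Qw.$$

### 2.4 The Neighborhood Rule

**Definition 4 (Tally).** A *tally* of a string $Y$ with *error* $E$ consists of:

- a function $p$ from symbols to nonnegative integers, computable in $O(1)$ time, with $\bigl|p(c)-|Y|_c\bigr|\le E$ for every $c$;
- a *shortlist* of $O(1)$ symbols that contains every $c$ with $|Y|_c>|Y|/2+E$.

Tallies of $O(1)$ strings give a tally of their concatenation: add the functions, add the errors, and take the union of the shortlists. If a symbol is inserted into $Y$ or deleted from it, a tally remains valid with its error increased by $1$.

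The *left window* of radius $\alpha$ consists of the $\alpha$ rows just before the cursor, or of all rows before it if there are fewer. The *right window* is defined symmetrically. We identify an interval of rows with its string of labels. Let $\lambda=C\eta$, where $C$ is a constant power of two large enough for Lemma 11.

> **Algorithm 1: LZN.** The state consists of radii $\alpha,\beta$, initially $0$. In round $t$:
>
> 1. Obtain tallies $p^-$ and $p^+$ of the left window of radius $\alpha$ and the right window of radius $\beta$, with errors $\lambda\alpha$ and $\lambda\beta$.
> 2. Guess a symbol of the two shortlists that maximizes $p^-+p^+$. If both are empty, guess arbitrarily.
> 3. Receive $c=x[t]$. If the guess was wrong, set $\alpha\gets p^-(c)+\lfloor\lambda\alpha\rfloor$ and $\beta\gets p^+(c)+\lfloor\lambda\beta\rfloor$.
> 4. If $\alpha+\beta=0$, or if $c$ is a new symbol, *reset*: $\alpha\gets t+1$ and $\beta\gets t+1$.

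**Theorem 5 (Mistake bound).** *LZN makes at most $z(\log n+1)-\sigma\log n+O(z/w)$ mistakes.*

## 3 Run-Length Encoded Strings with Local Queries

Our basic structure answers queries only near a given run, and does so in constant time. The proofs for this section are in Appendix B. We rely on two published results, both deterministic and worst-case.

**Lemma 6 (Small sets and sums).** *For at most $w^{O(1)}$ integers of $O(w)$ bits, the following operations can be supported in linear space and $O(1)$ time each.*

1. *On a set: insertion, deletion, and predecessor and successor search (Pătraşcu and Thorup, 2014).*
2. *On a sequence of nonnegative integers: computing a prefix sum, finding the first prefix sum that reaches a given value, adding $1$ to an entry, inserting an entry $1$, dividing an entry into two with the same total, and merging adjacent entries (Bille et al., 2018, Theorem 2).*

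Appending a value to each key turns the first structure into a dictionary. We also need sequences of short keys. Write keys as strings of a fixed constant number of digits in base $q=2^{\lfloor(\log w)/4\rfloor}$.

**Lemma 7 (Packed sequences).** *Consider a sequence of at most $w^{O(1)}$ elements, each with a key and a nonnegative integer weight at most $w^{O(1)}$. In space linear in its largest length so far, we can support in $O(1)$ worst-case time:*

- *insertion, deletion and access by position;*
- *rank and select for a key;*
- *the total weight of a key in a range.*

*Given a range, a key prefix and $\tau>0$, we can also list the keys with that prefix whose weight in the range exceeds $\tau$. This takes $O(1+V/\tau)$ time, where $V$ is the total weight in the range of the keys with that prefix.*

A *local list* is a list of *items*, accessed through pointers. An item has a symbol $c$ and a length $e\ge1$, and spells $c^e$. Adjacent items may share a symbol, and the total length is at most $4n$. A *stretch* is a sequence of at most $2B$ consecutive items.

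**Lemma 8 (Local lists).** *A local list can be stored in space linear in its number of items, with the following operations in $O(1)$ worst-case time.*

1. *Insert an item of length $1$ beside a given item, add $1$ to a length, or cut an item into two of prescribed lengths.*
2. *In a stretch that starts or ends at a given item, find the $j$-th item, the item containing the $j$-th symbol, or the nearest item with symbol $c$. Also, count the items and the symbols between two given items of a stretch.*
3. *For a substring $Y$ spelled within a stretch, return a tally with error $\eta|Y|$, valid until the next update.*

*For such a $Y$ we can also compute, in $O(w^3)$ time, an explicit vector with $O(k)$ nonzero entries that underestimates each $|Y|_c$ by at most $\eta|Y|$.*

## 4 Prediction with a Chunked RLBWT

We now maintain the rows and supply the tallies of Algorithm 1. Each step takes $O(1)$ time plus some *extra work*, which we bound over the whole input. Lemmas 9–11 are proved in Appendix C.

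### 4.1 Maintaining the Rows

The rows are partitioned into intervals called *chunks*; initially there is one. The *weight* of a chunk is its number of labeled rows.

The labeled rows are also partitioned into *pieces*. The rows of a piece have the same label, are consecutive among the labeled rows, and lie in one chunk. The *image* of a piece $P$ is $\{j+1:j\in P\}$, and it too must lie in one chunk. By (1), the images are intervals that partition all rows except row $0$. They are ordered first by label and then by the position of the piece.

We store:

- a local list $\mathcal L$ of the pieces, in order;
- a local list $\mathcal F$ with a dummy item for row $0$ followed by the images, each linked to and from its piece;
- in both lists, a *marker* item before the items of each chunk, which has a reserved symbol and points to the chunk's record;
- for each chunk, its markers, its weight, and its two *loads*, which count its nonmarker items in $\mathcal L$ and in $\mathcal F$;
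- the chunk $u$ of the cursor, and the number of rows of $u$ before the cursor.

Loads will never exceed $B+4$. Hence a chunk occupies a stretch in each list, and we find the chunk of an item by locating the nearest marker to its left.

The chunks are the leaves of a level-linked 2–3 tree $\mathcal T$, whose nodes point to their leftmost leaves. It supports insertion in logarithmic time, and a search that starts $D$ leaves from its target in $O(\log(D+2))$ time (Brown and Tarjan, 1980). An order-maintenance list compares two chunks, and inserts one, in $O(1)$ time (Dietz and Sleator, 1987).

> **Algorithm 2: appending $c=x[t]$.**
>
> 1. If a row of $u$ adjacent to the cursor has label $c$, add row $t$ to its piece. Add $1$ to the lengths of this piece and of its image.
> 2. Otherwise, if the cursor lies inside a piece, cut that piece and its image there. Then create the piece $\{t\}$ and place its image:
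>    - directly after the image of the nearest $c$-piece to its left in $u$, if there is one;
>    - failing that, directly before the image of the nearest $c$-piece to its right in $u$;
>    - failing that, directly after the preceding nonmarker item of $\mathcal F$, found as in Section 4.2. Such a step is called *far*.
> 3. Let $P$ be the piece containing row $t$. The new cursor lies in the chunk of the image of $P$. Its offset is the total length between that chunk's marker and the image, plus the number of rows of $P$ before row $t$.
> 4. While some load exceeds $B$, split that chunk between the two middle items of the overloaded list. If the new boundary falls inside an item of the other list, cut this item and its linked partner.

The placements are correct by (1). In line 4, offsets in the two lists differ only because the cursor is absent from $\mathcal L$. If the cursor lies exactly at a chosen gap of $\mathcal L$, we assign it to the left half. The symbol $c$ is new exactly when the step is far and neither neighboring image has label $c$, which gives the test needed in Algorithm 1.

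From now on, $m$ denotes the final number of chunks.

**Lemma 9 (Chunks).** *Loads never exceed $B+4$, there are $O(r)$ pieces, and $m-1=O(r/B)=O(z/w^{\kappa+14})$.*

### 4.2 Far Steps

In a far step, $u$ has no earlier $c$-piece. The image of a $c'$-piece in a chunk $u'$ therefore precedes the new row exactly when $c'<c$, or when $c'=c$ and $u'$ precedes $u$. This comparison takes $O(1)$ time. We can thus search $\mathcal T$ by comparing with the first item of each chunk in $\mathcal F$, and finish by binary search inside one chunk. To make the search fast, we start it near its target.

Let $h_0=2\log B$. There is a *level* for each $h\in\{h_0,2h_0,4h_0,\dots\}$ with $h\le w$. At each level the chunks are partitioned into intervals called *blocks*, and every chunk points to its block. Initially each level has one block, and the halves of a split chunk stay in their block.

A block keeps a balanced search tree of *hints*, at most one per symbol. A hint for $c$ points to some $c$-piece of the block, and follows the left part if that piece is cut. The *size* of a block is its number of chunks plus its number of hints. When the size reaches $4\cdot2^h$, we split the block at the first chunk boundary that leaves size at least $2^h$ on the left. Each hint goes with its piece.

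A far step looks for a hint for $c$ in the blocks of $u$, in increasing order of level. It starts the search in $\mathcal T$ from the image of the first hint found, or from the root if there is none. It then records the new piece as a hint at every level where the lookup failed.

**Lemma 10 (Far steps).** *The far steps and the maintenance of the blocks take $O(zw)$ time and space in total. If $\sigma\le w^\kappa$, they take $O(\sigma w+z/w)$ time.*

### 4.3 Tallies of the Windows

While there is only one chunk, Lemma 8 supplies the tallies. At the first split we begin to maintain the following index.

**Reports.** The *report* of a chunk consists of its weight and the explicit vector of Lemma 8 for its labels. It is computed when the chunk is created, and again whenever the weight exceeds $1+\eta$ times the reported weight.

Each node of $\mathcal T$ stores the number of chunks below it, their total reported weight, and a *summary* of their reported vectors. To form or combine summaries, we add the vectors. Then, while more than $k$ entries are positive, we choose $k+1$ of them and subtract their minimum from each.

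**Segments.** For each *scale* $\theta\in\{1,2,4,\dots,2^{w-1}\}$, the chunks are partitioned into intervals called *segments*, initially one. Every chunk points to its segment, and the halves of a split chunk stay in it.

The *pivot* of a segment is its first chunk at which the running reported weight reaches $\theta$, or its last chunk if this never happens. The chunks before the pivot and those after it form two *flanks*, possibly empty. Whenever the right flank has reported weight at least $\theta$, we cut it off as a new segment. Pivots and flanks are called *units*.

**Tables.** Every unit has a table for each direction. For $0\le j\le20k$, as far as units exist, entry $j$ holds the reported weight $V_j$ of the next $j$ units, a tally of their labels, and a pointer to the unit after them. The values $V_j$ are kept in the predecessor structure of Lemma 6.

Up to a few rows, a window then consists of part of the cursor's chunk, one table entry, and part of one pivot.

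**Lemma 11 (Window tallies).** *For every radius $\rho\le2n$, a tally of either window with error $O(\eta\rho)$ can be obtained in $O(1)$ time. Maintaining the index takes $O(1)$ time per step, plus $O((m-1)w^{13})$ time and space in total.*

### 4.4 Main Results

**Theorem 12 (Real-time prediction).** *Fix a constant $\kappa\ge1$, and let $0<\varepsilon\le1$. There is a deterministic predictor, for an alphabet not known in advance, with worst-case update time $O(1/\varepsilon)$, prediction time $O(1)$, and space $O(z\log z\log n)$ words, including temporary storage. It has the following mistake bounds.*

1. *On every input, it makes at most $z\bigl((1+\varepsilon)\log_2n+1\bigr)+O(z/\log n)$ mistakes.*
2. *If $\sigma\le\log_2^\kappa n$, it makes at most $z(\log_2n+1)+O(z/\log n)$ mistakes, already for $\varepsilon=1$.*

**Proof.** Run Algorithm 1 with the tallies of Lemma 11, and execute Algorithm 2 between its lines 3 and 4. By Lemma 8, a step takes $O(1)$ time apart from chunk splits, far steps, and the maintenance of the blocks and the index.

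By Lemmas 9 and 11, the splits and the index cost $O((m-1)w^{13})=O(z/w)$ in total. With Lemma 10, the total extra work is $X=O(zw)$. If $\sigma\le\log^\kappa n\le w^\kappa$, it is $X=O(\sigma w+z/w)$.

Apply Lemma 1 with $K=\lceil C'/\varepsilon\rceil$ for a sufficiently large constant $C'$. Since $w=O(\log n)$, this adds at most $\varepsilon z\log n$ mistakes in general, and at most $\sigma\log n+O(z/w)$ in case 2. Adding the bound of Theorem 5 proves both claims.

The local lists occupy $O(r)$ words, and everything else occupies $O(zw)$ words. Lemma 2 gives the space bound. ∎

The leading constant cannot be less than $1$. A deterministic predictor errs on all $n$ symbols of some binary string. In any string, the first $z-1$ phrases, each extended by the following symbol, are distinct and have total length at most $n+z$. For a binary string this forces $z\log z\le n+O(z)$, and hence $n\ge(1-o(1))z\log n$. This is the counting argument of Lempel and Ziv (1976).

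## 5 Discussion and Future Work

Theorem 12 shows that the time per symbol of Lempel-Ziv prediction need not depend on $n$, $z$ or $\sigma$. It is an asymptotic result, and we have made no attempt to keep $B$ or the hidden constants small. LZN need not make the same guesses as LZP, and it never asks for a global rank. Avnery's question about general run-length encoded strings thus remains open as a data structure problem.

The factor $1+\varepsilon$ comes entirely from far steps, and it may be possible to remove it for large alphabets. The larger remaining gap is in space.

**Open Problem.** Is there a real-time predictor that makes $O(z\log n)$ mistakes and uses $O(z\log n)$ bits?

## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** In each round, put the received symbol in a queue and run the original predictor on the queue for $T+K$ instructions, or until it has no work left. Call the round *late* if work remains. After a late round we guess arbitrarily, and after any other round we use the original guess. The simulated predictor works with its own guesses, so its execution is unchanged.

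Consider a maximal interval $J$ of late rounds. No work is pending when it begins. All $(T+K)|J|$ instructions executed during it therefore belong to the steps in $J$, and $K|J|\le\sum_{t\in J}X_t$. So at most $X/K$ rounds are late. This also bounds the length of the queue by $1+X/K$. ∎

**Proof of Lemma 3.** All distances in this proof are taken in the order of the rows at time $n$. Put $s_t=0$ at literal positions.

Let $t$ lie in a copied phrase with offset $d$. Let $J_t$ be the closed interval of rows with endpoints $t$ and $t-d$. Let $D_t$ be the distance between these two rows, and $D'_t$ the distance between rows $t+1$ and $t+1-d$. By contraction, exactly $D'_t+1$ of the $D_t+1$ rows of $J_t$ have label $x[t]$. Define
$$s_t=\log(D_t/D'_t)\ge0.$$
Then $x[t]$ labels at least a $2^{-s_t}$ fraction of $J_t$. Within a phrase $D'_t=D_{t+1}$, and all distances lie in $[1,n]$. The sum of the $s_t$ over a phrase thus telescopes to at most $\log n$.

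To each pair $(I,c)$ assign the least integer $t$ such that row $t$ lies in $I$ and $x[t]=c$. Different pairs receive different integers. At most $\sigma$ pairs receive a literal position, and at most $|\{t:s_t>\log Q\}|$ receive a position with $s_t>\log Q$.

Consider any other pair. Row $t-d$ has label $c$, so it lies outside $I$ by the choice of $t$. Hence $J_t$ crosses a boundary between $I$ and a neighboring interval. Choose $1\le j\le w$ with $2^{j-1}<|J_t|\le2^j$. Then $c$ labels more than $2^{j-1}/Q$ of the at most $2^{j+1}$ rows that lie within $2^j$ places of this boundary. For a fixed boundary and a fixed $j$, fewer than $4Q$ symbols do so. There are $M-1$ boundaries, each adjacent to two intervals. This leaves at most $8(M-1)Qw$ pairs. ∎

**Proof of Theorem 5.** Divide the rounds into *phases*, each ending at a reset or at the end of the input. At the start of a phase, the two windows contain all labeled rows.

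*Number of phases.* Assign each phase to the phrase containing its first position. A phase assigned to a literal lasts one round. We claim that a phase assigned to a copied phrase, with offset $d$, has no reset inside that phrase.

We show by induction that row $t-d$ lies in a window at time $t$, for each remaining position $t$ of the phrase. This holds when the phase begins. Suppose that the row lies in the right window; the other case is symmetric. Let $c=x[t]=x[t-d]$.

By (1) and contraction, at time $t+1$ row $t+1-d$ lies to the right of the cursor. Its distance from the cursor is at least $1$, and at most the number of labels $c$ in the old right window. That number is at most $\beta$. Being an integer, it is also at most $p^+(c)+\lfloor\lambda\beta\rfloor$. So the new right window contains row $t+1-d$, whether or not the guess was correct. In particular its radius is positive. As $c$ is not new, there is no reset.

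The assignment is therefore injective. At most $\sigma$ phases are assigned to literals, and at most $z-\sigma$ to copied phrases.

*Mistakes in a phase.* Consider a mistake on $c$. Let $S=\alpha+\beta$, let $W\le\min\{S,n\}$ be the number of rows in the two windows, and let $v(a)$ count their labels equal to $a$. We claim that
$$v(c)\le W/2+\lambda S.$$
If $c$ is on neither shortlist, this follows from Definition 4. Otherwise the guess $\hat c\ne c$ has an estimate at least that of $c$. Then $v(c)\le v(\hat c)+2\lambda S$, and the claim follows from $v(c)+v(\hat c)\le W$.

After line 3, the sum of the radii is at most $v(c)+2\lambda S\le W/2+3\lambda S$. At the first mistake of a phase, $S\le2n$ and $W\le n$, so this is at most $(1+12\lambda)n/2$. At each later mistake it is at most $(1+6\lambda)S/2$. After $j\ge1$ mistakes, the sum is thus at most $n\bigl((1+12\lambda)/2\bigr)^j$.

The sum must be at least $1$ for the phase to continue. Since $\lambda=O(w^{-2})$, a phase has at most
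$$1+\frac{\log n}{1-\log(1+12\lambda)}=\log n+1+O(1/w)$$
mistakes. The total is at most $\sigma+(z-\sigma)(\log n+1+O(1/w))$. ∎

## Appendix B. Proofs for Section 3

Arrays below grow by doubling with incremental copying, and unused cells are kept on free lists. This takes $O(1)$ worst-case time per operation, and space linear in the largest size reached.

**Proof of Lemma 7.** *One digit.* First suppose that keys have one digit. Store the elements in a B-tree whose nonroot nodes have between $q$ and $2q$ children. Its height is $O(1)$. Its nodes live in one array, so an address has $O(\log w)$ bits.

A node is a matrix with one line per child. The line holds the child's address, its number of elements, and its count and total weight for each digit. In a bottom node, the children are single elements. The matrix has $O(q^2)$ fields of $O(\log w)$ bits, and so occupies $o(w)$ bits.

The following operations therefore take $O(1)$ time. Shifts and masks extract, insert and delete lines, and split or join matrices. One multiplication gives the prefix sums down all columns, or along one line. One subtraction with guard bits compares all fields with a given number, and a most-significant-bit operation finds a field that passed the comparison (Fredman and Willard, 1993).

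A descent from the root now supports access, rank and select. It also gives the packed vector of the weights of all digits in a prefix, and hence in a range. From this vector we list the digits of weight greater than $\tau$ in $O(1)$ time each. The root gives the number of elements whose digit is less than a given one. An update changes, splits or joins $O(1)$ nodes along the search path.

*Several digits.* Let $Z_0$ be the sequence, and let $Z_{i+1}$ be $Z_i$ stably sorted by digit $i$. Store the $i$-th digits of $Z_i$, with the weights, in the structure above. An element with digit $a$ at position $j$ of $Z_i$ moves to the position
$$(\text{number of digits smaller than }a)+(\text{number of digits }a\text{ before position }j)$$
of $Z_{i+1}$. Select inverts this map.

The elements of a range of $Z_0$ that share a given prefix of $i$ digits form a range of $Z_i$, in their original order. The same formula computes its endpoints. Access, updates, rank, select and the weight of a key therefore take $O(1)$ operations per digit.

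To list keys, first follow the given prefix. Then extend it one digit at a time, keeping only extensions of weight greater than $\tau$. At most $V/\tau$ prefixes survive at each of the $O(1)$ depths. ∎

**Proof of Lemma 8.** We divide the list into a linked list of *pages*, each with at most $3B$ consecutive items.

*Contents of a page.* Each item has an identifier below $3B$ within its page. Its record stores the page and the identifier, and an array maps identifiers back to records. Each symbol present in the page has a *name* below $3B$. Names are managed by a dictionary from Lemma 6, an inverse array and reference counts.

Choose $G=2^g$, with $g$ a power of two, such that $B^2\le G\le B^4$. An item of length $e$ has *band* $b=\lfloor\log_Ge\rfloor$ and *reduced length* $\lfloor e/G^{b-1}\rfloor<G^2$. Multiplying the reduced length by $G^{b-1}$ gives an integer between $e-e/G$ and $e$.

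The page keeps three packed sequences over its items. Their keys are, respectively, the identifiers, the names, and the pairs (band, name). The weights in the third are the reduced lengths. The exact lengths are kept in the partial-sums structure of Lemma 6, between two dummy entries that are initially $2^{w-1}$ and $0$.

The first packed sequence converts between item pointers and positions. The second finds the nearest item with a given symbol, by rank and select. The partial sums convert between positions and symbol offsets. Each update in part 1 makes $O(1)$ changes to these structures.

*Splitting pages.* We can move the last item of a page to the front of the next page in $O(1)$ time. In the partial sums of the old page, we merge its entry into the last dummy. In those of the new page, we divide its length off the first dummy, which is large enough because the total length is at most $4n$. The other structures support the move directly.

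When an unpaired page reaches $2B$ items, we pair it with a new empty page on its right. Whenever an item is added to the pair, we move two items from left to right. As soon as the left page has $B$ items, we stop and dissolve the pair. This happens within $B$ additions, and the right page then has between $B$ and $2B$ items.

Thus no page exceeds $3B$ items, a pair has at least $2B$, and an unpaired page has at least $B$ unless it is the only page. The total space is linear, and a stretch meets $O(1)$ pages. This proves parts 1 and 2.

*Tallies.* Let $\ell=|Y|>0$ and $b^*=\lfloor\log_G\ell\rfloor$. Define $p(c)$ as the sum of the following $O(1)$ terms:

- the exact contributions to $|Y|_c$ of the at most two items containing the ends of $Y$;
- for each page met and each nonnegative $b\in\{b^*-1,b^*\}$, the product of $G^{b-1}$ and the total reduced length of the other items of $Y$ in that page with band $b$ and symbol $c$.

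Lemma 7 evaluates $p(c)$ in $O(1)$ time. No item inside $Y$ has a band above $b^*$. Each omitted item has length less than $\ell/G$, and rounding loses at most $\ell/G$ in total. Hence
$$0\le|Y|_c-p(c)\le(2B+1)\ell/G\le\eta\ell/2.$$

Let $0<\varphi\le1$. If $p(c)>\varphi\ell$, then one of the terms is $\Omega(\varphi\ell)$. The total reduced length in band $b$ is at most $\ell/G^{b-1}$. So the listing query of Lemma 7, with the band as key prefix, yields in $O(1/\varphi)$ time a set of $O(1/\varphi)$ symbols that includes every such $c$.

Taking $\varphi=1/2$ gives a shortlist, since $|Y|_c>\ell/2+\eta\ell$ implies $p(c)>\ell/2$. For the explicit vector, take $\varphi=\eta/2$, remove duplicates by sorting, and keep $p(c)$ for the listed symbols. Every unlisted symbol occurs at most $\eta\ell$ times. The time is $O(k\log k)=O(w^3)$. ∎

## Appendix C. Proofs for Section 4

**Proof of Lemma 9.** Lines 1–3 of Algorithm 2 add at most four items. A split has three effects on the loads:

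- the overloaded list is halved;
- the chunk's other list is divided into two nonempty parts, with at most one more item in total;
- one load may grow by $1$, because a partner is cut.

For any threshold $A\ge1$, the second effect does not increase $\Phi_A=\sum\max\{0,\text{load}-A\}$, where the sum is over all loads.

At the start of a step, $\Phi_B=0$. Before line 4 it is at most $4$. A split removes at least $1$ from it and adds at most $1$. So loads never exceed $B+4$.

A split lowers $\Phi_{3B/4}$ by at least $B/4-1$, which also shows that line 4 terminates. Each piece added in line 2 raises it by at most $2$. If $R$ is the final number of pieces, then
$$(m-1)(B/4-1)\le2R.$$

Next, two adjacent pieces with the same label always lie in different chunks, or have their images in different chunks. Indeed, line 2 creates a piece only if its neighbors within $u$ have other labels, and this piece separates the two parts of any piece cut in that line. The two parts of a piece cut in line 4 are separated by the new boundary in one of the lists. Chunks never merge, so the property persists.

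Adjacent pieces with the same label have adjacent images, by (1). Each chunk boundary therefore accounts for at most one such pair in each list, and $R\le r+2(m-1)$. The two inequalities give $m-1=O(r/B)$ and $R=O(r)$. Lemma 2 and the choice of $B$ complete the proof. ∎

**Proof of Lemma 10.** Let $H_*$ be the number of far steps, and let $H_h$ be the final number of hints at level $h$. Hints are never removed, so $H_h$ is also the number of failed lookups at that level.

*Cost in terms of hints.* A lookup or an insertion at level $h$ takes $O(h)$ time. Suppose that the first successful lookup is at level $h$. Every image between the hint's image and the target comes from a $c$-piece of the same block. There are $O(B2^h)=2^{O(h)}$ such pieces, and every chunk has an item in $\mathcal F$. So the search in $\mathcal T$ and the final binary search take $O(h)$ time. Here either $h=h_0=O(\log w)$, or the lookup at level $h/2$ failed. If all lookups fail, the search takes $O(w)$ time, and the highest failed level exceeds $w/2$.

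One chunk contributes at most $B+5\le2^h$ to the size of a block. A block split therefore produces two blocks with sizes between $2^h$ and $3\cdot2^h$. It takes $O(h2^h)$ time to distribute the hints and rebuild both blocks. Sizes do not otherwise decrease, so the final number $M_h$ of blocks satisfies
$$M_h-1\le(m+H_h)/2^h. \tag{2}$$
The total time, and hence the space, is
$$O\Bigl(H_*\log w+\sum_hh\,(H_h+m)\Bigr). \tag{3}$$

*Counting.* A far step adds one to the number of pairs (chunk, label occurring in it), and no operation lowers this number. So $H_*$ is at most the final number of such pairs. Likewise, $H_h$ is at most the final number of pairs (block at level $h$, label occurring in it).

If $\sigma\le w^\kappa$, both numbers are at most $\sigma m$. Since $\sum_hh\le2w$, Lemma 9 bounds (3) by
$$O(\sigma mw)=O\bigl(\sigma w+(m-1)w^{\kappa+1}\bigr)=O(\sigma w+z/w).$$

For a general alphabet, apply Lemma 3 to the final chunks with $Q=w$:
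$$H_*\le\sigma+\frac{z\log n}{\log w}+8(m-1)w^2.$$
By Lemma 9 and $\sigma\le z$, this gives $H_*\log w=O(zw)$.

Now apply Lemma 3 to the final blocks of level $h$, with $Q=2^{h/2}$. Writing $N_h=|\{t:s_t>h/2\}|$ and using (2), we get
$$H_h\le\sigma+N_h+8w\,2^{-h/2}(m+H_h).$$
Since $2^{h/2}\ge B\ge16w$, it follows that $H_h\le2\sigma+2N_h+m$. The levels double, so those below $2s_t$ sum to at most $4s_t$. Therefore
$$\sum_hhN_h\le4\sum_ts_t\le4z\log n.$$
As $m=O(z)$, the bound (3) is $O(zw)$. ∎

**Proof of Lemma 11.** Nothing is built while there is one chunk. We may thus assume $m\ge2$, so that $m=O(m-1)$.

*Summaries.* A chunk with reported weight $V$ has true weight between $V$ and $(1+\eta)V$. Its reported vector has total at most $V$, and underestimates each current count by at most $2\eta V$.

Combining two summaries takes $O(k^2)=O(w^4)$ time, since each subtraction clears an entry. For an interval of chunks with reported weight $V$, we combine $O(w)$ nodes of $\mathcal T$ in $O(w^5)$ time. A subtraction that lowers one entry by $a$ lowers the total by $(k+1)a$. Over all combinations involved, including those inside the tree, each entry therefore loses at most $\eta V$.

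The result underestimates each count in the interval by at most $3\eta V$. If a count exceeds half the true weight by more than $3\eta V$, then its entry exceeds half the true weight and is the largest one. We store the vector in a dictionary from Lemma 6 and shortlist its largest entry. This is a tally with error $3\eta V$, and the tables hold these tallies.

*Segments.* At scale $\theta$, each flank has reported weight at most $\theta-1$. Both parts of a cut segment have true weight at least $\theta$, and true weights of segments do not decrease between cuts. Unless there is only one segment, each segment thus has reported weight at least $\theta/2$. Any $20k$ consecutive units include at least $5k$ whole segments, and so have reported weight greater than $2k\theta$.

*Queries.* We treat the right window, the left being symmetric. If the cursor's chunk $u$ has at least $\rho$ rows after the cursor, use Lemma 8. Otherwise let $\theta$ be the largest power of two not exceeding $\max\{1,\eta\rho\}$. Then $\rho<2k\theta$. Every flank has reported weight at most $\eta\rho$ and true weight at most $2\eta\rho$.

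Find the unit of $u$ by comparing $u$ with the pivot of its segment. We take three consecutive parts.

1. If $u$ is a pivot, take its rows after the cursor, and let $a$ be their number. If $u$ lies in a flank, take nothing and let $a=0$.
2. In the table of this unit, find the largest $j$ with $V_j\le\rho-a$, and take the next $j$ units. The table is long enough because $\rho<2k\theta$.
3. If the following unit exists and is a pivot, take its first $\rho-a-V_j$ rows. It has that many, by the choice of $j$.

The parts form an interval that skips at most $2\eta\rho$ rows after the cursor. Its length is at most $(1+\eta)\rho$. Unless it reaches the last row, its length is also at least $(1-\eta)\rho$, because any shortfall is less than the reported weight of a flank. The interval therefore differs from the window in $O(\eta\rho)$ rows.

Lemma 8 gives tallies for the first and third parts, and the table gives one for the second. Their errors total $O(\eta\rho)$. Their sum is the required tally, and all of this takes $O(1)$ time.

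*Maintenance.* Apart from splits, only one chunk gains weight in a step, so checking whether a report is due takes $O(1)$ time. Fewer than $2m$ chunks ever exist, and each reports $O(kw)=O(w^3)$ times.

After a report or a chunk split, we update $\mathcal T$ in $O(w^5)$ time. At each scale we then find the pivot of the affected segment by a weighted search in $\mathcal T$, and make any cuts that are due. A changed or new segment affects $O(k)$ tables with $O(k)$ entries each. We rebuild them in $O(k^2w^5)=O(w^9)$ time. There are $O(mw^3)$ reports, $w$ scales, and fewer than $m$ cuts per scale. The total is $O(mw^{13})$.

It remains to update the pointers from chunks to segments. At a cut, the part with more chunks keeps the old record, and we redirect the chunks of the other part. Consider the sum of $y\log y$ over the segments of one scale, where $y$ is a segment's number of chunks. A chunk split raises it by $O(w)$. A cut lowers it by at least the number of redirected pointers. These updates cost $O(mw)$ per scale.

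Finally, the space used by the index, including temporary storage, is bounded by the total time spent building it. ∎
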